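\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[square,numbers,comma,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\gI}{g_{\rm I}}
\newcommand{\gII}{g_{\rm II}}

\title{\LARGE\bf The Computational Value of Information\\ in Channel Selection with Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller uses one of $n$ independent channels at a time and pays a fixed cost for each instantaneous switch. The channels are arbitrary irreducible finite-state continuous time Markov chains with non-negative rewards. We study how well the optimal long-run average reward can be approximated in polynomial time. When all channels are observed, we obtain a fraction $1/e$. When only the channel in use is observed, approximation within any constant factor is NP-hard, even for identical channels. This obstruction disappears if the benchmark pays more per switch. Under partial observation we compute a state-dependent cool-off policy that earns $1-\eps$ times the optimal reward at a switching cost $O(\eps^{-3}\log(1/\eps))$ times larger. This factor depends neither on the number of channels nor on their dynamics. For a factor $1<\kappa\le e$, a related policy obtains a fraction $1-1/\kappa-\eps$, and exceeding $2(1-1/\kappa)$ is NP-hard.
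\end{abstract}

\section{Introduction}

A radio choosing a frequency band, a sensor choosing a site, and a firm choosing a supplier face a common difficulty. The quality of each option drifts at random, it can often be measured only by trying the option, and every change has a price. Such problems belong to the theory of restless bandits, for which see Whittle \cite{W88} and Gittins, Glazebrook and Weber \cite{GGW11}. Switching costs are a known obstacle in that theory. Banks and Sundaram \cite{BS94} showed that they rule out optimal index policies even for classical bandits.

Wang, Nazarathy and Taimre \cite{WNT21} studied how information, switching costs and the number of channels interact. For identical two-state channels they compared {\em full observation} with {\em partial observation}, in which only the current channel is seen. They also introduced the {\em cool-off} policy, which stays away from a channel for a set time after leaving it. They closed by observing that real channels are more complicated, and that adaptations of their policies might still be used but would be harder to analyze. We take up this question for arbitrary, non-identical, finite-state Markov channels.

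The closest guarantee in the literature is that of Guha, Munagala and Shi \cite{GMS10}. They give a $2$-approximation in discrete time, with switching costs, for {\em monotone} bandits. This class contains positively correlated two-state channels, but not general Markov chains. Ahmad et al.\ \cite{ALJZK09} prove that the myopic policy is optimal for identical positively correlated two-state channels without switching costs. Le Ny, Dahleh and Feron \cite{LDF08} give a relaxation and a heuristic for general switching costs. Hong et al.\ \cite{HXCW23} obtain asymptotic optimality when a fixed fraction of many arms is used. On the negative side, general restless bandits are PSPACE-hard \cite{PT99}, and the model of \cite{GMS10} is hard to approximate without monotonicity. In both constructions the evolution of an arm depends on when it is played. A channel, in contrast, evolves regardless of the controller.

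We find that information changes the nature of the problem. With full observation a simple policy always earns a fraction $1/e$ of the optimum. With partial observation, approximation within any constant factor is NP-hard. The reason is that a partially informed controller pays in advance to locate good channels, and that payment is wasted when their good periods overlap.

Our main positive result is that this difficulty is worth only a constant factor in the switching cost. As an example, compare our controller with an optimal one that pays twice as much per switch. For any collection of channels we compute a policy earning almost half of that controller's reward, while a ratio of $0.8$ is NP-hard. A larger constant in place of two brings the ratio to $1-\eps$. The policy that achieves this is a cool-off policy in which the time until a channel is inspected again depends only on the state found at its last inspection.

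Several ingredients have precedents. Comparison with a benchmark that pays more to move is used for metrical task systems \cite{BB00}. Our linear programs are relaxations in the manner of \cite{W88,GMS10}. Following independent virtual single-arm processes is the idea of \cite{HXCW23}, and thinning and ordering them is as in contention resolution and correlation gap arguments \cite{CVZ14,Y11}. The hardness proof starts from Feige's coverage gap \cite{F98,FLT04}, whose consequences for static ``coverage minus cost'' objectives are studied in \cite{FIMN13}.

Section~\ref{sec:model} gives the model and states the theorems. Section~\ref{sec:full} treats full observation. Section~\ref{sec:cool} constructs the policies for partial observation, Section~\ref{sec:hard} proves the hardness result, and Section~\ref{sec:conclusion} concludes.

\section{Model and Summary of Results}
\label{sec:model}

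The channels $X_1,\ldots,X_n$ are independent, stationary, irreducible continuous time Markov chains. Channel $i$ has a finite state space ${\cal S}_i$, generator $Q_i$, stationary distribution $\mu_i$ (a row vector) and reward rate $r_i\ge0$ (a column vector). The channel in use at time $t$ is $U(t)$, and $N(t)$ counts the switches up to time $t$. A switch takes no time and costs $c>0$. As in \cite{WNT21}, several switches may be made at one instant. Policies may be randomized, and the reward of a policy is
\[
g=\liminf_{T\to\infty}\frac1T\,\E\Big[\int_0^T r_{U(t)}\big(X_{U(t)}(t)\big)\,dt-c\,N(T)\Big].
\]
We call the expected reward per unit time before switching costs the {\em throughput}. There are two information structures.
\begin{description}
\item[Full Observation (Case I):] Decisions may depend on the past and present states of all channels.
\item[Partial Observation (Case II):] Decisions may depend on the states of a channel only at those past and present times at which it was occupied, instantaneous visits included.
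\end{description}
Let $\gI(c)$ and $\gII(c)$ be the suprema of $g$ over all policies in the two cases. Staying on the best channel earns $g_0=\max_i\mu_ir_i$, which we assume to be positive. No throughput exceeds $ng_0$, so $g_0\le\gII(c)\le\gI(c)\le ng_0$.

{\bf Approximation:} The input consists of the $Q_i$, the $r_i$ and $c$, with rational entries written in binary. For $\kappa\ge1$, an {\em $(\alpha,\kappa)$-approximation} for Case~II returns a Case~II policy and a number $\hat g$ such that the policy earns at least $\hat g$ at cost $c$, and
\[
\hat g\ \ge\ \alpha\,\gII(\kappa c).
\]
The definition for Case~I is analogous. For $\kappa=1$ this is approximation in the usual sense.

{\bf Cool-off policies:} Fix $\delta>0$ and an integer $H$. For integer $t$, {\em epoch} $t$ is the time $t\delta$ and {\em slot} $t$ is the interval $[t\delta,(t+1)\delta)$. Put
\[
Y_i(t)=X_i(t\delta),\qquad P_i=e^{\delta Q_i},\qquad \bar r_i=\frac1\delta\int_0^\delta e^{sQ_i}r_i\,ds .
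\]
A {\em cool-off rule} for channel $i$ is a family of distributions $\psi_i(\cdot\,|\,x)$ on $\{1,\ldots,H\}$. If the channel is {\em due} at epoch $t$ and $Y_i(t)=x$, it is next due at epoch $t+j$ with probability $\psi_i(j\,|\,x)$. A {\em cool-off policy} runs one rule per channel, independently. At each epoch it visits the channels that are due, and spends the slot on the one among them with the largest $\bar r_i(Y_i(t))$. If none is due, it stays where it is.

Sections~\ref{sec:full}, \ref{sec:cool} and \ref{sec:hard} prove the following three theorems in turn.

\begin{theorem}
\label{thm:full}
Case~I has a polynomial time $(1/e,1)$-approximation.
\end{theorem}

\begin{theorem}
\label{thm:cool}
For every $\eps\in(0,1/2]$, Case~II has the following approximations, with running time polynomial in the input length and $1/\eps$.
\begin{enumerate}
\item[(a)] A $(1-\eps,\kappa_\eps)$-approximation that returns a cool-off policy, where $\kappa_\eps=O\big(\eps^{-3}\log(1/\eps)\big)$ with an absolute implied constant.
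\item[(b)] A $(1-1/\kappa-\eps,\kappa)$-approximation, for any rational $\kappa\in(1,e]$ given with the input.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:hard}
Fix $\kappa\ge1$, let $\alpha_\kappa$ be the largest root of
\[
\alpha_\kappa=1-e^{-\kappa\alpha_\kappa},
\]
and fix $\alpha\in(\alpha_\kappa,1]$. It is NP-hard to compute a number $\hat g$ with $\alpha\,\gII(\kappa c)\le\hat g\le\gII(c)$, even for identical channels with rewards in $\{0,1\}$. In particular, as $\alpha_1=0$, approximating $\gII(c)$ within any constant factor is NP-hard.
\end{theorem}

For $\kappa>1$ we have $1/\kappa=-\alpha_\kappa/\ln(1-\alpha_\kappa)\le1-\alpha_\kappa/2$, so $\alpha_\kappa\le2(1-1/\kappa)$. Thus, unless ${\rm P}={\rm NP}$, the ratio $1-1/\kappa$ is within a factor two of the best possible. Also $\alpha_\kappa<1-e^{-\kappa}$, so the factor in Theorem~\ref{thm:cool}(a) cannot be reduced below $\ln(1/\eps)$.

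\section{Linear Programming Analysis for Case I}
\label{sec:full}

Consider the linear program in row vectors $y_1,\ldots,y_n$,
\begin{equation}
\label{eq:lpI}
\bar g=\max\Big\{\sum_i\Big(y_ir_i-\frac c2\|y_iQ_i\|_1\Big)\ :\ 0\le y_i\le\mu_i,\ \ \sum_i\|y_i\|_1\le1\Big\}.
\end{equation}
We show that it bounds $\gI(c)$, and then turn its solution into a policy.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:full}:}
For a policy and a horizon $T$, let $y_i(x)$ be the expected time average of $\one\{U(t)=i,\,X_i(t)=x\}$. These vectors are feasible. The indicator changes through jumps of $X_i$ and through switches, where a jump is counted before any switch it triggers. The expected change due to jumps is $T\,(y_iQ_i)(x)$. Each switch changes two of the indicators by one, and exactly one indicator equals $1$ at any time. Hence
\[
T\sum_i\|y_iQ_i\|_1\le2\,\E N(T)+2,
\]
which gives $\gI(c)\le\bar g$.

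Now take an optimal solution of \eqref{eq:lpI} and attach a flag to each channel. Drop the index $i$ and put $d=yQ$, with positive and negative parts $d^+$ and $d^-$. When $X$ jumps into $x$, a raised flag is lowered, and a lowered flag is raised, with the respective probabilities
\[
\frac{d^+(x)}{\sum_{x'\ne x}y(x')Q(x',x)}
\qquad\text{and}\qquad
\frac{d^-(x)}{\sum_{x'\ne x}(\mu-y)(x')Q(x',x)},
\]
where $0/0=0$. Both are at most one, because $yQ=d$ and $(\mu-y)Q=-d$. Give mass $y(x)$ to $(x,\text{raised})$ and mass $\mu(x)-y(x)$ to $(x,\text{lowered})$. The net flow into $(x,\text{raised})$ is then $d(x)-d^+(x)+d^-(x)=0$, and likewise for $(x,\text{lowered})$. So this distribution is invariant, and we start the flag accordingly.

Call a maximal interval with the flag raised a {\em session}. Channel $i$ is in session with probability $p_i=\|y_i\|_1$. Its sessions carry reward at rate $y_ir_i$ and begin at rate $\sum_xd^-(x)=\frac12\|y_iQ_i\|_1$.

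Enable each channel independently with probability $1/(1+p_i)$, and keep the flags of the other channels lowered. Serve a session in full if all other flags are lowered when it begins, and skip it otherwise. A session in progress at time $0$ counts as beginning then. Served sessions are disjoint, and between them we do not switch.

By independence and stationarity, given everything about channel $i$, each of its sessions is served with probability $\prod_{j\ne i}(1+p_j)^{-1}$. The policy therefore earns at least
\[
\hat g=\bar g\prod_j(1+p_j)^{-1}\ \ge\ \bar g\,e^{-\sum_jp_j}\ \ge\ \gI(c)/e .
\]
\hfill$\square$

\medskip
Note that skipping a session costs nothing here, because the channel remains visible. This is what fails in Case~II.

\section{Cool-Off Analysis for Case II}
\label{sec:cool}

We prove Theorem~\ref{thm:cool} with $O(\eps)$ in place of $\eps$ in the ratios, which suffices after rescaling. We take $\eps$ rational and let $H$ be the least power of two with $H\ge2n/\eps^3$. Arithmetic is treated as exact until the end of the section.

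We begin with one channel and drop its index. Let ${\cal Z}$ be the polytope of arrays $z(x,j)\ge0$, for $x\in{\cal S}$ and $1\le j\le H$, satisfying
\begin{equation}
\label{eq:polytope}
m(x):=\sum_jz(x,j)=\sum_{x',j}z(x',j)P^j(x',x),
\qquad\sum_{x,j}j\,z(x,j)=1 .
\end{equation}
Write $p=\sum_xm(x)$. All entries of $P$ are positive, so $m>0$.

Let $({\cal G}_t)$ be a filtration in which $Y$ is Markov with matrix $P$. Call a random set $D$ of epochs {\em announced} if $D^+(t)=\min\{s\in D:s>t\}$ is ${\cal G}_t$-measurable for every $t$. A finite union of announced sets is announced. The next lemma shows that cool-off rules reproduce the statistics of announced sets.

\begin{lemma}
\label{lem:rules}
(i) For $z\in{\cal Z}$, the rule $\psi(j\,|\,x)=z(x,j)/m(x)$ has a stationary version, which can be started from the knowledge of $Y(0)$. Its set $D$ of due epochs satisfies
\[
\P\big(t\in D,\ Y(t)=x,\ D^+(t)=t+j\big)=z(x,j).
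\]
(ii) Let $D\subseteq\{0,\ldots,T\}$ be announced, contain $0$ and $T$, and have gaps at most $H$. Then
\[
z(x,j)=\frac1T\sum_{t=0}^{T-1}\P\big(t\in D,\ Y(t)=x,\ D^+(t)=t+j\big)
\]
belongs to ${\cal Z}$.
\end{lemma}

\noindent{\bf Proof:}
(i) With $C(t)=D^+(t)-t$, the pair $(Y(t),C(t))$ is a Markov chain. Put
\[
\lambda_k(x)=\sum_{x'}\sum_{j\ge k}z(x',j)P^{j-k}(x',x).
\]
By \eqref{eq:polytope} the total mass is one and $\lambda_1P=m$. Also $\lambda_k(x)=m(x)\psi(k\,|\,x)+(\lambda_{k+1}P)(x)$. These are the balance equations, so $\lambda$ is invariant. Its $Y$-marginal is invariant for $P$ and hence equals $\mu$. Drawing $C(0)$ from its conditional law given $Y(0)$ gives the stationary version, and $\lambda_1P=m$ gives the formula.

(ii) By the Markov property,
\[
\sum_{x',j}z(x',j)P^j(x',x)=\frac1T\sum_{t=1}^{T}\P\big(t\in D,\ Y(t)=x\big).
\]
This equals $m(x)$, since $0,T\in D$ and $Y(0)$ and $Y(T)$ have the same law. The gaps sum to $T$, which gives the normalization.
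\hfill$\square$

\subsection*{The Reference Policy}

Fix $\kappa$ and a Case~II policy with reward above $(1-\eps)\gII(\kappa c)$ at cost $\kappa c$. Take a horizon that is a sufficiently large power of two. Let $R$ be the throughput over this horizon, and let $\nu$ be the expected number of switches per unit time plus $\eps g_0/(\kappa c)$. Then
\begin{equation}
\label{eq:ref}
R-\kappa c\,\nu\ge(1-2\eps)\,\gII(\kappa c),
\qquad\frac{\eps g_0}{\kappa c}\le\nu\le\frac{ng_0}{\kappa c}.
\end{equation}
Let $\delta$ be the integer power of two with
\begin{equation}
\label{eq:delta}
\eps^2/2<\delta\nu\le\eps^2 .
\end{equation}
By \eqref{eq:ref} there are $O(\log(n/\eps))$ candidates for $\delta$. Our algorithms try them all and keep the largest $\hat g$, so they need no knowledge of the reference policy. The horizon consists of $T$ slots, and we may assume that $T$ is a multiple of $H$.

Let $A_t$ be the set of channels that the reference policy occupies during slot $t$, including the one on which it enters the slot. Put $E_i=\{t:i\in A_t\}$. By \eqref{eq:delta},
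\begin{equation}
\label{eq:size}
|A_t|\ge1,\qquad\frac1T\sum_{t<T}\E|A_t|\le1+\eps^2 .
\end{equation}

Let ${\cal G}^i_t$ be generated by $X_i$ up to epoch $t$, the entire paths of the other channels, and the randomization. Starting from epoch $t$, the policy learns nothing further about channel $i$ until it occupies it. Hence
\begin{equation}
\label{eq:blind}
\min\{s\in E_i:s\ge t\}\quad\text{is ${\cal G}^i_t$-measurable.}
\end{equation}
This is our only use of the restriction to partial observation. It shows that $E_i+1$ and $E_i\cup(E_i+1)$ are both announced. It also shows that $\{i\in A_t\}\in{\cal G}^i_t$. Since $r_i\ge0$, we may credit the policy with the whole slot on every channel of $A_t$, and conditioning on ${\cal G}^i_t$ gives
\begin{equation}
\label{eq:Rbound}
R\le\frac1T\sum_{t<T}\E\sum_{i\in A_t}\bar r_i\big(Y_i(t)\big).
\end{equation}

\subsection*{A Ratio Close to One}

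Put $L=2+\lceil\ln(1/\eps)\rceil$ and $B=1+\lceil3(L+1)/\eps\rceil$. For $z=(z_1,\ldots,z_n)$ with $z_i\in{\cal Z}_i$, define
\[
a_z(s)=\sum_i\ \sum_{x:\,\bar r_i(x)>s}m_i(x),
\qquad
\Phi(z)=\int_0^\infty\min\{a_z(s),L\}\,ds .
\]
Thus $a_z(s)$ is the mean number of due channels with value above $s$. Let $\Phi^*(b)$ be the maximum of $\Phi$ subject to $\sum_ip_i\le b$. This is a linear program, as the integrand is a step function of $s$. It is feasible for $b\ge1$, since the constant cool-off $H$ has $p_i=1/H$.

Fix a maximizer $z$ for $b=B$, write $a=a_z$, and run the corresponding cool-off policy. Let $K(s)$ be the number of channels that are due at a given epoch and have $\bar r_i(Y_i)>s$. Put $f(s)=\P(K(s)\ge1)$. The throughput of the policy is at least
\[
F=\int_0^\infty f(s)\,ds,
\]
and it makes on average at most $B+1$ switches per slot.

\begin{lemma}
\label{lem:main}
The reference throughput satisfies $R\le(1+4\eps)F$.
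\end{lemma}

\noindent{\bf Proof:}
We show that a few more inspections would add little to $\Phi$, and deduce that the reference policy finds little that our policy misses.

As $K(s)$ is a sum of independent indicators with mean $a(s)$,
\begin{equation}
\label{eq:fa}
f(s)\ge1-e^{-a(s)}\ge\frac{a(s)}{1+a(s)}\ge\frac{\min\{a(s),L\}}{L+1}.
\end{equation}
Hence $\Phi^*(B)\le(L+1)F$. The function $\Phi^*$ is concave and non-negative on $[1,\infty)$, so
\begin{equation}
\label{eq:marginal}
\Phi^*(B+3)-\Phi^*(B)\le\frac{3\,\Phi^*(B)}{B-1}\le\eps F .
\end{equation}

Run the stationary rules, extended to negative times, and the reference policy on the same channel paths with independent randomization. Let $D_i$ be the due epochs of channel $i$, and include the history of its rule in ${\cal G}^i_t$. The set
\[
D_i'=\big(D_i\cup E_i\cup(E_i+1)\cup\{0,T\}\big)\cap[0,T]
\]
is announced and has gaps at most $H$. Lemma~\ref{lem:rules}(ii) gives arrays $z_i'\in{\cal Z}_i$, and by \eqref{eq:size},
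\[
\sum_ip_i'\le B+2(1+\eps^2)+n/T\le B+3 .
\]

Choose the epoch $t$ uniformly from $\{0,\ldots,T-1\}$. Let $o(s)$ be the expected number of $i\in A_t$ with $\bar r_i(Y_i(t))>s$, and let $u(s)$ be the expected number of those that are not due. Then $a_{z'}\ge a+u$, and $u\le2$ by \eqref{eq:size}. On the set $\Lambda=\{s\ge0:a(s)\le L-2\}$, adding $u$ to $a$ does not exceed the cap $L$. Therefore \eqref{eq:marginal} gives
\begin{equation}
\label{eq:missed}
\int_\Lambda u(s)\,ds\le\Phi(z')-\Phi(z)\le\eps F .
\end{equation}

By \eqref{eq:Rbound}, $R\le\int_0^\infty o(s)\,ds$, so it remains to bound $o$. For $s\notin\Lambda$ we have $f(s)\ge1-\eps$ by \eqref{eq:fa}, and hence
\[
o(s)\le1+\eps^2\le(1+3\eps)f(s).
\]
For $s\in\Lambda$, at most $\min\{K(s),|A_t|\}$ of the channels counted by $o(s)$ are due. Moreover
\[
\min\{K,|A_t|\}\le\one\{K\ge1\}+\min\{(K-1)^+,\,|A_t|-1\}.
\]
Taking expectations and omitting the argument $s$, we obtain
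\[
o\le u+f+\min\{a-f,\ \eps^2\}.
\]
If $f\ge\eps$ then $\eps^2\le\eps f$. If $f<\eps\le1/2$ then $a-f\le-\ln(1-f)-f\le f^2\le\eps f$. In either case $o\le u+(1+\eps)f$. Integrating both bounds and using \eqref{eq:missed} proves the lemma.
\hfill$\square$

\medskip\noindent{\bf Proof of Theorem~\ref{thm:cool}(a):}
Take $\kappa=6(B+1)/\eps^2=O(\eps^{-3}\log(1/\eps))$. The cool-off policy earns at least $\hat g=F-c(B+1)/\delta$, where $F$ is computed from $z$ using independence. By Lemma~\ref{lem:main}, \eqref{eq:delta} and \eqref{eq:ref},
\[
\hat g\ \ge\ \frac{R}{1+4\eps}-\frac{\kappa c\,\nu}{3}\ \ge\ \frac{R-\kappa c\,\nu}{1+4\eps}\ \ge\ (1-6\eps)\,\gII(\kappa c).
\]
\hfill$\square$

\subsection*{A Cost Factor Close to One}

When $\kappa$ is small we cannot afford a switch in every slot, so we use the rules differently. A channel {\em requests} slot $t$ if it is due at epoch $t+1$, that is, if $C(t)=1$. A {\em session} is now a maximal run of requested slots. By the proof of Lemma~\ref{lem:rules}(i), channel $i$ requests a slot with probability $p_i$, and its sessions begin and carry reward at the respective rates
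\[
\nu_i=\frac1\delta\sum_x\sum_{j\ge2}z_i(x,j),
\qquad
R_i=\sum_{x,j}z_i(x,j)\,(P_i^{j-1}\bar r_i)(x).
\]
A controller that refuses a request does not see the state that determines the next one. The following lemma shows how to recover from this. A {\em preemption} occurs when a channel is served in one slot and is refused the next.

\begin{lemma}
\label{lem:priority}
Run independent stationary rules on an ordered set of channels, and give each slot to the first channel requesting it. There is a Case~II policy with at least this throughput, whose switching rate is at most the rate of sessions plus the rate of preemptions.
\end{lemma}

\noindent{\bf Proof:}
Suppose first that {\em examining} channel $i$ at epoch $t$, which requires being on it, reveals all of $Y_i(0),\ldots,Y_i(t)$. The controller can then run the rule up to $t$ and find the next requested slot.

Examine all channels at epoch $0$, and examine the served channel at the end of each served slot. Call a channel {\em stale} if it has been refused since it was last examined. For every other channel the controller knows whether it requests the coming slot. At each epoch, scan the channels in order, visit and examine those that are stale or requesting, and stop at the first that requests. This produces the required allocation.

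A channel visited by the scan is not refused in the coming slot. So visits to a stale channel can be charged to distinct maximal runs of its refused slots. Each such run begins with a preemption or with the refused first slot of a session.

Now suppose that the scan stops at a channel that is not stale and that also requested the previous slot. That channel was served in the previous slot, so no earlier channel is stale. The scan has therefore visited no other channel, and no switch is needed. Hence switches into channels that are not stale occur only in served first slots of sessions. Apart from $O(n)$ initial switches, this proves the bound.

Finally we remove the extra information. When channel $i$ is examined at epoch $t$, having last been examined at epoch $s$, draw substitutes for $Y_i(s+1),\ldots,Y_i(t-1)$ from their conditional law given $Y_i(s)$ and $Y_i(t)$. Feed these to the rule. In both systems, given the record so far, the newly examined state has law $P_i^{t-s}(Y_i(s),\cdot)$, and the intermediate values have this conditional law. By induction the two records have the same distribution. The channel served in slot $t$ has been examined at epoch $t$, so its conditional expected reward is $\delta\,\bar r_i(Y_i(t))$ in both systems.
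\hfill$\square$

\medskip\noindent{\bf Proof of Theorem~\ref{thm:cool}(b):}
Put $\kappa'=\kappa/(1+\eps)$. We may assume $\kappa'>1$, since otherwise $1-1/\kappa\le\eps$. Solve the linear program
\[
G=\max\Big\{\sum_i(R_i-\kappa'c\,\nu_i)\ :\ z_i\in{\cal Z}_i,\ \ \sum_ip_i\le1+\eps\Big\}.
\]

To bound $G$ from below, apply Lemma~\ref{lem:rules}(ii) to the sets $D_i=((E_i+1)\cup H\Z)\cap[0,T]$. By \eqref{eq:size}, $\sum_ip_i\le1+\eps^2+n/H\le1+\eps$. By the Markov property,
\[
R_i=\frac1T\sum_{t<T}\E\big[\one\{t+1\in D_i\}\,\bar r_i(Y_i(t))\big],
\]
so $\sum_iR_i\ge R$ by \eqref{eq:Rbound}. A gap of length at least two that ends at $t+1$ requires either $t+1\in H\Z$ or a switch into channel $i$ during slot $t$. Hence $\sum_i\nu_i\le\nu+n/(H\delta)\le(1+\eps)\nu$. It follows that $G\ge R-\kappa c\,\nu$.

Now take an optimal solution and put $w_i=(R_i-\kappa'c\,\nu_i)/p_i$. Discard the channels with $w_i\le0$ and order the others so that $w_1\ge w_2\ge\cdots$. Let $\rho=(\ln\kappa')/(1+\eps)\le1$. Enable channel $i$ independently with probability $\theta_i=(1-e^{-\rho p_i})/p_i\le1$, and apply Lemma~\ref{lem:priority} to the enabled channels.

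The probability that no channel before $i$ requests a given slot is
\[
b_i=\exp\Big(-\rho\sum_{j<i}p_j\Big)\ge1/\kappa' ,
\]
so channel $i$ contributes throughput $\theta_ib_iR_i$. A preemption by channel $i$ occurs only when one of its sessions begins. It also requires that the previous slot was requested by a later channel and by no earlier one. That event is independent of channel $i$ and has probability at most $b_i-1/\kappa'$. The switching rate is therefore at most
\[
\sum_i\theta_i\nu_i\,(1+b_i-1/\kappa')\le\kappa'\sum_i\theta_ib_i\nu_i,
\]
where we used $(\kappa'-1)(b_i-1/\kappa')\ge0$.

Let $w(\cdot)$ equal $w_1,w_2,\ldots$ on consecutive intervals of lengths $p_1,p_2,\ldots$, and zero afterwards. Since $\theta_ip_ib_i=b_i-b_{i+1}$, the policy earns at least
\[
\hat g=\sum_i(b_i-b_{i+1})w_i=\int_0^{1+\eps}\rho e^{-\rho s}w(s)\,ds\ \ge\ \frac{1-1/\kappa'}{1+\eps}\,G .
\]
The last step is Chebyshev's integral inequality for two non-increasing functions. With \eqref{eq:ref} this gives $\hat g\ge(1-1/\kappa-4\eps)\,\gII(\kappa c)$.
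\hfill$\square$

\medskip
{\bf Precision:} Write poly for a polynomial in the input length and $1/\eps$. Both linear programs have poly size, and their only irrational data are $P_i$ and $\bar r_i$. The numbers $g_0$ and $\delta$, and the non-zero entries of $P_i$ and $\bar r_i$, lie between $2^{-\rm poly}$ and $2^{\rm poly}$. For $P_i$ this follows by considering a shortest path over a short time, since the least entry of $e^{tQ_i}$ is non-decreasing in $t$. Scaling and squaring therefore gives rational approximations, with $P_i$ stochastic, of entrywise relative error $2^{-\ell}$, in time that is also polynomial in $\ell$.

A rule determines $z_i$ through the stationary vector of the positive matrix $\sum_j\psi_i(j\,|\,x)P_i^j(x,x')$. By the Markov chain tree theorem, the entries of that vector are ratios of polynomials in the matrix entries, with non-negative coefficients and degree below $|{\cal S}_i|$ (compare \cite{O93}). So for every rule, exact and approximate data give arrays that agree up to relative error $O(H|{\cal S}_i|2^{-\ell})$. We solve the programs with approximate data, loosen the bound on $\sum_ip_i$ by this error, and output the resulting rules. For $\ell={\rm poly}$ the total effect on the estimates above is less than $\eps g_0\le\eps\,\gII(\kappa c)$. Subtracting $\eps g_0$ from $\hat g$ completes the proof of Theorem~\ref{thm:cool}.

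\section{Hardness Results for Case II}
\label{sec:hard}

We use Feige's theorem \cite{F98} in the form for regular uniform hypergraphs given by Feige, Lov\'asz and Tetali \cite{FLT04}. For all fixed $K,\zeta>0$, given an integer $k$ and subsets $B_1,\ldots,B_M$ of a set $\Omega$, each of size $|\Omega|/k$, it is NP-hard to distinguish between the following.
\begin{description}
\item[Yes:] Some $k$ of the sets cover $\Omega$.
\item[No:] For every $\ell\le Kk$, any $\ell$ of the sets cover at most a fraction $1-(1-1/k)^\ell+\zeta$ of $\Omega$.
\end{description}
Instances with bounded $k$ can be solved by enumeration. We may thus assume that $k$ is large, and $o(1)$ below refers to $k\to\infty$.

We will encode sets as periodic patterns in time. Independent channels run through their patterns with arbitrary offsets, so we first make the gap robust to translations.

\begin{lemma}
\label{lem:translates}
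Fix $\xi\in(0,1)$. Given $k$, a prime $q\ge\max\{k,M\}$ in unary, and sets $W_1,\ldots,W_M\subseteq\Z_q$, it is NP-hard to distinguish between the following.
\begin{description}
\item[Yes:] Some $k$ of the sets cover $\Z_q$.
\item[No:] For every $\ell$, any $\ell$ translates of the sets cover at most a fraction $1-e^{-\ell/k}+\xi$ of $\Z_q$.
\end{description}
\end{lemma}

\noindent{\bf Proof:}
Put $\eta=\xi/3$ and $K=\lceil\ln(1/\xi)\rceil$, so that only $\ell\le Kk$ matters. For small $\zeta$ and large $k$, any $\ell\le Kk$ of the sets $B_v$ in a No instance leave uncovered a fraction at least
\begin{equation}
\label{eq:uncovered}
\max\big\{1-\ell/k,\ (1-1/k)^\ell-\zeta\big\}\ \ge\ e^{-(1+\eta)\ell/k}.
\end{equation}
Indeed, the first term suffices when $\ell/k$ is below a constant depending on $\eta$, and the second suffices on the remaining compact range.

Choose an odd constant $h$ with $K^{h+1}/(h+1)!\le\eta$. Identify $\Omega$ with $\Z_u$, where $u\ge k$. Let $q$ be the least prime congruent to $1$ modulo $Mu^{2h+2}$. By Linnik's theorem \cite[Chapter 18]{IK04}, $q$ is bounded by a polynomial in this modulus. Let $\phi:\Z_q\to\Z_u$ be a discrete logarithm reduced modulo $u$, with $\phi(0)=0$, and put $W_v=\phi^{-1}(B_v)$. A cover of $\Omega$ gives a cover of $\Z_q$.

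Weil's bound \cite[Theorem 5.41]{LN97} states that $|\sum_t\chi(\Pi(t))|\le(h-1)\sqrt q$ when $\chi$ is a multiplicative character of order $u$, and $\Pi$ is a monic polynomial with at most $h$ distinct roots that is not a $u$th power. Take $j\le h$ distinct shifts $s_1,\ldots,s_j$ and expand indicators in characters. It follows that each value of $(\phi(t+s_1),\ldots,\phi(t+s_j))$ is taken by $qu^{-j}+O(h\sqrt q)=(1+o(1))\,qu^{-j}$ points $t$.

Now take $\ell\le Kk$ translates $W_v-s$ in a No instance and group them by shift. Let $\Omega_j$ be the union of the sets $B_v$ with shift $s_j$, and let $a_j=|\Omega_j|/u$, so that $\sum_ja_j\le K$. A uniform point $t$ is covered exactly when one of the events $\{\phi(t+s_j)\in\Omega_j\}$ occurs. Any $h$ or fewer of these events occur together with probability $1+o(1)$ times the product of their $a_j$.

Let $e_i\le K^i/i!$ be the elementary symmetric functions of the $a_j$. Apply the Bonferroni inequalities, first to these events and then to independent ones. The uncovered fraction is at least
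\[
\sum_{i=0}^h(-1)^ie_i-o(1)\ \ge\ \prod_j(1-a_j)-e_{h+1}-o(1)\ \ge\ e^{-(1+\eta)\ell/k}-2\eta\ \ge\ e^{-\ell/k}-\xi,
\]
where \eqref{eq:uncovered} was applied to each group.
\hfill$\square$

\medskip
{\bf The channels:} Fix a rational $\beta\in(0,1)$ and an instance of Lemma~\ref{lem:translates}. Put
\[
n=q^8,\qquad\gamma=q^{-3},\qquad c=\beta\gamma/k .
\]
The channels are identical, and each has three independent components.
\begin{itemize}
\item A {\em type} $V\in\{1,\ldots,M\}$, redrawn uniformly at rate $q^{-15}$.
\item A {\em phase} $\Theta\in q^{-21}\Z/q\Z$, which increases by $q^{-21}$ at rate $q^{23}$.
\item A {\em bit} $Z$, which moves from $0$ to $1$ at rate $\gamma$ and from $1$ to $0$ at rate $1-\gamma$.
\end{itemize}
The reward rate is $Z\cdot\one\{\lfloor\Theta\rfloor\in W_V\}$. The chain is irreducible and the instance has polynomial size. A channel is {\em live} when $Z=1$. Finding a live channel costs about $c/\gamma=\beta/k$, while moving between known live channels is almost free.

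Divide time into {\em windows} of length $q^6$, windows into {\em rounds} of length $1/q$, and each round into $q$ {\em cells} of length $q^{-2}$, numbered from $0$. A phase has mean speed $q^2$, which is one revolution per round. Call a window {\em regular} if no type changes in it and every phase stays within $q^{-2}$ of uniform motion from its initial value. The increment of a phase over a window has variance $q^{-13}$. By Kolmogorov's inequality, a window is irregular with probability at most
\[
n\,(q^6q^{-15}+q^{-13}q^4)=2/q .
\]

\begin{lemma}
\label{lem:yes}
In a Yes instance, $\gII(\kappa c)\ge1-\kappa\beta-o(1)$.
\end{lemma}

\noindent{\bf Proof:}
At the start of each window visit all channels. For each of the $k$ types in the cover, choose a pool of $q^4$ channels of that type with phase in $[0,1/q)$, ignoring the bits. A channel qualifies for a given pool with probability $1/(Mq^2)\ge q^{-3}$. By Chebyshev's inequality all pools exist with probability $1-o(1)$. If they do not, make no further switch in this window.

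At the start of each round obtain a live representative of each pool. Visit the previous representative and keep it if it is live. Otherwise search the pool in uniformly random order until a live channel is found or the pool is exhausted. In cell $j$ of the round, use the representative of a type $v$ with $j\in W_v$.

At the start of a round the number $A$ of live channels in a pool is binomial with mean $q$. It is below $q-q^{3/4}$ with probability at most $e^{-\sqrt q/2}$. Since a search takes at most $q^4$ visits, such rounds have a negligible effect on both reward and cost.

A live representative remains live throughout the round with probability at least $1-1/q$. In a regular window it has $\lfloor\Theta\rfloor=j$ during all but a fraction $O(1/q)$ of cell $j$. Hence the throughput is $1-o(1)$.

After the first round of a window, a pool that had a representative needs a search with probability at most $1/q$. Given the channel states, the search takes on average at most $(q^4+1)/(A+1)\le(1+o(1))/\gamma$ visits. These searches use at most $(1+o(1))k/\gamma$ switches per unit time. The cells, the checks of representatives, and the opening of each window use at most $q^2+kq+2n/q^6=o(k/\gamma)$ more. Multiplying by $\kappa c$ proves the lemma.
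\hfill$\square$

\begin{lemma}
\label{lem:no}
In a No instance, $\gII(c)\le1-\beta+\beta\ln\beta+\xi+o(1)$.
\end{lemma}

\noindent{\bf Proof:}
Consider any policy over a horizon $T$ made of whole windows. {\em Mark} a channel when the controller is on it while it is live, and remove the mark when its bit drops to $0$. Only marked channels yield reward.

Reveal to the controller all types, all phases, and the bits of marked channels. An unmarked channel was then last known to have bit $0$, or has never been seen. By independence and the Markov property, it is live with conditional probability at most $\gamma$ when the controller switches into it. An occupied channel with bit $0$ becomes live at rate $\gamma$. So the number $J$ of marks created satisfies
\[
\E J\le\gamma\,\big(1+T+\E N(T)\big).
\]

Each mark lasts an exponential time with mean $1/(1-\gamma)$, and so meets on average at most $2+q/(1-\gamma)$ rounds. Let $\ell_j$ be the number of channels that are marked at some time in round $j$. Then $\sum_j\E\ell_j\le(1+o(1))\,q\,\E J$, and hence
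\begin{equation}
\label{eq:paid}
c\,\E N(T)\ \ge\ \big(\beta-o(1)\big)\,\frac1q\sum_j\frac{\E\ell_j}{k}-o(1)\,T .
\end{equation}

Consider a round in a regular window, and first replace the phases by their uniform motions. Write the time within the round as $q^{-2}(t+s)$, with $t\in\{0,\ldots,q-1\}$ and $s\in[0,1)$. For fixed $s$, the values of $t$ at which a channel can yield reward form a translate of its set $W_V$. By Lemma~\ref{lem:translates}, reward is collected during at most a fraction $1-e^{-\ell_j/k}+\xi$ of the round.

This bound exceeds one unless $\ell_j\le k\ln(1/\xi)$. In that range, restoring the true phases adds at most $2\ell_jq^{-2}=o(1)$. Irregular windows add $o(1)$ to the throughput. Subtracting \eqref{eq:paid} gives
\[
g\le\sup_{a\ge0}\big\{1-e^{-a}-(\beta-o(1))\,a\big\}+\xi+o(1)=1-\beta+\beta\ln\beta+\xi+o(1).
\]
\hfill$\square$

\medskip\noindent{\bf Proof of Theorem~\ref{thm:hard}:}
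Let $\kappa>1$. At $\beta=1-\alpha_\kappa=e^{-\kappa\alpha_\kappa}$ we have
\[
0<1-\beta+\beta\ln\beta=\alpha_\kappa(1-\kappa\beta).
\]
Since $\alpha>\alpha_\kappa$, there are a nearby rational $\beta$ and a small $\xi>0$ with
\[
\alpha(1-\kappa\beta)>1-\beta+\beta\ln\beta+2\xi .
\]
By Lemmas~\ref{lem:yes} and \ref{lem:no}, for large $k$ the number $\hat g$ separates the two cases of Lemma~\ref{lem:translates}.

For $\kappa=1$, choose $\kappa'>1$ with $\alpha_{\kappa'}\le2(1-1/\kappa')<\alpha$. Since $\gII(\kappa'c)\le\gII(c)$, a valid $\hat g$ for $\kappa=1$ is also valid for $\kappa'$.
\hfill$\square$

\medskip
Note that Lemma~\ref{lem:no} allows the controller to see all types and phases. Hiding a single two-state component of each channel is thus enough to pass from Theorem~\ref{thm:full} to Theorem~\ref{thm:hard}.

\section{Conclusion and Extensions}
\label{sec:conclusion}

For general Markov channels, information affects what can be computed as well as what can be earned. Full observation permits a constant factor approximation, and partial observation does not unless ${\rm P}={\rm NP}$. Nevertheless the cool-off idea of \cite{WNT21} extends to all independent finite-state channels. State-dependent cool-off times, run separately for each channel, recover almost all the throughput of any partially informed policy with a constant factor more switches.

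Our bounds are not all tight. The least cost factor needed for a ratio $1-\eps$ lies between $\ln(1/\eps)$ and $O(\eps^{-3}\log(1/\eps))$, and a factor two separates the bounds as $\kappa$ decreases to one. We do not know whether Case~I has an approximation scheme at $\kappa=1$. The hard instances use large non-reversible chains, so Case~II may be easier for reversible channels or for a bounded number of states. Finally, our policies rely on instantaneous switching, and we have not treated switching delays.

\end{document}
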